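# Global Optimization of Fuzzy Perron Clusters using Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber and Galliat [17] describe metastable conformations by $s$ membership functions in the $s$-dimensional Perron eigenspace of a transition matrix. Choosing these functions is in general an optimization problem over outer simplices. They regarded it as intractable, and robust Perron cluster analysis (PCCA+) treats it by local search.

We determine its complexity for the three standard objective functions, with a finite state space and rational input of length $L$. The *scaling* objective can be maximized exactly, over systems of at most $s$ functions, by linear programming. For *crispness*, and for *metastability* of reversible chains with positive Perron eigenvalues, we consider the defect, i.e. the distance of the objective from its trace bound. It can be minimized up to a factor $1+\varepsilon$ in time $L^{O(1)}s^{O(1/\varepsilon)}$. The number $s$ is part of the input, and neither a spectral gap nor closeness to a simplex is assumed.

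If the optimal defect $D^*$ is below 1, the exponent of $s$ improves to $O(D^*/\varepsilon)$; for metastability this requires Perron eigenvalues of at least $1/2$. Exact minimization of either defect is NP-hard. Under the Gap Exponential Time Hypothesis both exponents are optimal up to a constant factor.

**Keywords.** conformational dynamics, Perron cluster analysis, fuzzy sets, outer simplex, linear programming, approximation scheme.

## 1 Introduction

In [17] conformations are non-negative functions in the Perron eigenspace that add up to one. If the convex hull of the projected states is a simplex, there is a canonical choice, and the inner simplex algorithm finds it. Otherwise that algorithm returns negative grades of membership, and one has to fit a simplex around the states. Weber and Galliat expected every formulation of this *outer simplex problem* to be non-convex, and they associated it with NP-hard problems.

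Three objective functions have since become standard: scaling and metastability [6], and crispness [16]. In each case a convex function is maximized over a polytope, in practice by a local method. To our knowledge, neither a polynomial-time approximation guarantee for general input nor a hardness proof was known for any of them. Local optimality gives no guarantee even for three clusters (Example 6.1).

The closest results concern other objectives, which we do not treat. Minimizing the volume of the outer simplex is NP-hard [15]. For well scattered data it can be done by facet enumeration and convex optimization [12]. White and Shalloway [18] optimize a logarithmic variant of crispness by successive linearization.

The present paper shows that the three standard problems can be solved globally, the first exactly and the other two to any fixed relative accuracy, in polynomial time. The reason is that the number of clusters equals the dimension of the eigenspace. One may therefore admit arbitrarily many clusters, solve a linear program, and afterwards return to at most $s$ clusters without loss. The crispness defect is a fuzzy $k$-means cost. Ordinary $k$-means, in contrast, has no polynomial approximation scheme when both the dimension and the number of clusters vary, unless P = NP [1].

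In section 2 we state the problem. In section 3 we derive its convex form and solve it for the scaling objective. Section 4 contains the approximation scheme, and section 5 the matching lower bounds. Two examples follow in section 6.

## 2 The outer simplex problem

**Membership functions.** Let $T$ be a stochastic matrix on a set $\Omega$ of $m$ states, with stationary distribution $\pi>0$. Put $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. Let $I_T$ be the Perron eigenspace, of dimension $s\ge2$. Sections 3 and 4 only use that $I_T$ is a space of real functions containing the constant function $\mathbf 1$. The set

$$K:=\{f\in I_T:\ f(x)\ge0\text{ for all }x\in\Omega\}$$

is a pointed polyhedral cone.

A *fuzzy partition* is a finite family $\chi=(\chi_i)$ in $K$ with $\sum_i\chi_i=\mathbf 1$. We discard members that vanish and write $\alpha_i:=\langle\chi_i,\mathbf 1\rangle>0$. A fuzzy partition that is a basis of $I_T$ is a *complete system*.

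Complete systems are the barycentric coordinates of outer simplices, and the transformation (LT1) of [17] constructs one in polynomial time. A non-zero membership function is *indecomposable* in the sense of [17] exactly if it spans an extreme ray of $K$.

**Objective functions.** The outer simplex problem is to maximize

$$J(\chi)=\sum_i\varphi(\chi_i)$$

over all complete systems. We denote the supremum by $J^*$. The *scaling objective* is $\varphi(f)=\max_xf(x)$. The *quadratic objectives* are

$$\varphi(f)=\frac{\|f\|_M^2}{\langle f,\mathbf 1\rangle},\qquad \|f\|_M^2:=\langle f,Mf\rangle,\qquad\varphi(0):=0,\tag{1}$$

where $M$ is a self-adjoint positive definite operator on $I_T$. The choice $M=\mathrm{Id}$ gives *crispness*. If $T$ is reversible with positive Perron eigenvalues, then $M=T|_{I_T}$ gives *metastability*.

**The defect.** For a fuzzy partition define an operator on $I_T$ by

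$$\Phi f:=\sum_i\frac{\langle\chi_i,f\rangle}{\alpha_i}\,\chi_i .$$

The Cauchy–Schwarz inequality gives $\langle\chi_i,f\rangle^2\le\alpha_i\langle\chi_i,f^2\rangle$, and so $0\preceq\Phi\preceq\mathrm{Id}$. Hence the *defect*

$$D_M(\chi):=\operatorname{tr}M-J(\chi)=\operatorname{tr}\big(M(\mathrm{Id}-\Phi)\big)\tag{2}$$

is non-negative. Put $D^*:=\operatorname{tr}M-J^*$. For crispness the defect is $s-J(\chi)$, the quantity minimized in [16]. For metastability it is $\lambda_1+\dots+\lambda_s-J(\chi)$.

Two facts follow from (2).

- **(D1)** If $\chi$ has fewer than $s$ members, then $\Phi$ is singular. Hence $D_{\mathrm{Id}}(\chi)\ge1$ and $D_M(\chi)>0$.
- **(D2)** If $M\succeq\frac12\mathrm{Id}$, then $D_{\mathrm{Id}}(\chi)\le2D_M(\chi)$.

**Input.** The input consists of $\pi$, a basis of $I_T$ and, where needed, the matrix of $M$ in this basis and an accuracy $\varepsilon$. All numbers are rational, with total bit length $L$.

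We use two standard facts [9]. A basic optimal solution of a linear program can be computed in polynomial time. A rational vector of $K$ can be split in polynomial time into at most $s$ vectors on extreme rays.

## 3 Convex form of the problem

**Definition 3.1 (Sublinear objective)** *A continuous function $\varphi:K\to\mathbb R$ is sublinear if $\varphi(tf)=t\varphi(f)$ and $\varphi(f+g)\le\varphi(f)+\varphi(g)$ for all $t\ge0$ and $f,g\in K$.*

The scaling objective is sublinear. For a quadratic objective and $g\in I_T$, consider the linear functional

$$\ell_g(f):=2\langle f,Mg\rangle-\|g\|_M^2\langle f,\mathbf 1\rangle .$$

For $f\in K$ with $\alpha=\langle f,\mathbf 1\rangle>0$ we have

$$\varphi(f)-\ell_g(f)=\alpha\,\|f/\alpha-g\|_M^2 .\tag{3}$$

Thus $\varphi=\max_g\ell_g$ on $K$. Moreover $0\le\varphi(f)\le\|M\|\max_xf(x)$, which gives continuity at $0$. So (1) is sublinear as well.

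**Removing the restriction to $s$ clusters.** The following Carathéodory argument is familiar from optimal quantum measurements [5] and from Bayesian persuasion [11].

**Lemma 3.2** *Let $\varphi$ be sublinear. Every fuzzy partition can be replaced, without decreasing $J$, by one that consists of linearly independent indecomposable functions. For rational partitions and the objectives of section 2 this takes polynomial time.*

**Proof:** Split every member into non-zero vectors on extreme rays of $K$, and call all these vectors $e_1,\dots,e_n$. By subadditivity $J$ does not decrease. Now solve

$$\max\Big\{\sum_lt_l\,\varphi(e_l):\ \sum_lt_le_l=\mathbf 1,\ t\ge0\Big\}.\tag{4}$$

The vector $t=(1,\dots,1)$ is feasible. The feasible set is bounded, because every $e_l$ is non-negative and non-zero. In a basic optimal solution the $e_l$ with $t_l>0$ are linearly independent. The functions $t_le_l$ form the required partition. $\square$

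**Theorem 3.3** *For every sublinear objective,*

$$J^*=\max\{J(\chi):\chi\text{ a fuzzy partition}\}=\min\{\ell(\mathbf 1):\ \ell\text{ linear on }I_T,\ \ell\ge\varphi\text{ on }K\}.$$

*The maximum is attained by at most $s$ linearly independent indecomposable functions.*

**Proof:** Consider (4) with one generator $e_l$ for each extreme ray of $K$. By Lemma 3.2 its value is the maximum over all fuzzy partitions, and a basic optimal solution $\chi$ has the stated form.

The dual program minimizes $\ell(\mathbf 1)$ subject to $\ell(e_l)\ge\varphi(e_l)$ for all $l$. By sublinearity these constraints are equivalent to $\ell\ge\varphi$ on $K$.

It remains to approximate $\chi$ by complete systems. Pad $\chi$ with zeros to length $s$, take any complete system $\xi$, and put

$$\chi^t_i:=(1-t)\chi_i+t\xi_i,\qquad0\le t\le1.\tag{5}$$

This is a fuzzy partition. Its determinant in a basis of $I_T$ is a polynomial in $t$ of degree at most $s$ that does not vanish at $t=1$. So $\chi^t$ is complete for all but at most $s$ values of $t$. Finally, $J(\chi^t)\to J(\chi)$ as $t\to0$. $\square$

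**A smaller linear program.** The cone $K$ may have exponentially many extreme rays, so we do not enumerate them. Instead, let $\ell_1,\dots,\ell_N$ be linear functionals with $\ell_l\le\varphi$ on $K$, and solve

$$\max\Big\{\sum_{l=1}^N\ell_l(f_l):\ f_1,\dots,f_N\in K,\ \sum_{l=1}^Nf_l=\mathbf 1\Big\}.\tag{LP}$$

This program has $Ns$ variables and $Nm+s$ constraints.

**Lemma 3.4** *Let $\chi$ be obtained by applying Lemma 3.2 to an optimal solution of* (LP). *Then for every fuzzy partition $\chi^*$,*

$$J(\chi)\ge\sum_i\max_l\ell_l(\chi_i^*).$$

**Proof:** Assign each $\chi_i^*$ to an index $l$ that maximizes $\ell_l(\chi_i^*)$. Let $f_l$ be the sum of the functions assigned to $l$. This is a feasible point of (LP), and its value is the right-hand side. On the other hand, $J(\chi)$ is at least the optimal value of (LP), since $\ell_l\le\varphi$. $\square$

**Corollary 3.5 (Scaling objective)** *For the scaling objective one can compute in time $L^{O(1)}$ a fuzzy partition $\chi$ with $J(\chi)=J^*$ that consists of at most $s$ linearly independent indecomposable functions. It is a complete system if $J^*>s-1$.*

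**Proof:** Apply Lemma 3.4 with the $m$ functionals $f\mapsto f(x)$, whose maximum is $\varphi$, and use Theorem 3.3. The last claim holds because every member contributes at most 1 to $J$. $\square$

**Remark.** For this objective, $J^*=s$ holds exactly if some complete system has an extreme element for every cluster. This is the case of uniqueness in [17]. So $s-J^*$ is an indicator for uniqueness that involves no greedy choice. In convex geometry $J^*-1$ is Minkowski's measure of asymmetry of the convex hull (cf. [14]), and linear programs for that number are known [2].

## 4 Outer Simplex Algorithm

From now on the objective is quadratic. For a finite set $\mathcal G\subset I_T$ of *candidates*, let $\chi^{\mathcal G}$ be the partition of Lemma 3.4 for the functionals $\ell_g$, $g\in\mathcal G$. By (3), every fuzzy partition $\chi$ satisfies

$$D_M(\chi^{\mathcal G})\le D_M(\chi)+\sum_i\alpha_i\min_{g\in\mathcal G}\|\chi_i/\alpha_i-g\|_M^2 .\tag{6}$$

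We therefore need few candidates that approximate the unknown optimal densities $\chi_i/\alpha_i$.

**The algorithm.** For $x\in\Omega$ define $y_x\in I_T$ by $\langle y_x,f\rangle=f(x)$ for all $f\in I_T$. These points represent the projected states. Let $r\ge1$ be an integer.

1. Compute weights $w_x\ge0$, of which at most $s(s+1)/2$ are non-zero, such that
$$\sum_xw_xf(x)h(x)=\langle f,h\rangle\qquad\text{for all }f,h\in I_T.\tag{7}$$
2. Let $\mathcal G_r$ be the set of all means $\frac1r(y_{x_1}+\dots+y_{x_r})$ with $w_{x_1},\dots,w_{x_r}>0$. Repetitions are allowed.
3. Solve (LP) for the functionals $\ell_g$, $g\in\mathcal G_r$.
4. Apply Lemma 3.2 and return $\chi^{\mathcal G_r}$.

Step 1 is a Carathéodory–Tchakaloff cubature. Condition (7) consists of $s(s+1)/2$ linear equations and has the non-negative solution $w=\pi$, so any basic feasible solution will do. Hence $|\mathcal G_r|\le s^{2r}$. All data are rational, and the algorithm takes time $L^{O(1)}s^{O(r)}$.

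**Theorem 4.1 (Approximation scheme)** *For every positive definite $M$ and every $r\ge1$,*

$$D_M(\chi^{\mathcal G_r})\le\Big(1+\frac1r\Big)D^*.$$

*For every $\varepsilon\in(0,1]$, a complete system with defect at most $(1+\varepsilon)D^*$ can be computed deterministically in time $L^{O(1)}s^{O(1/\varepsilon)}$.*

Already $r=1$ gives the factor 2, and then (LP) has at most $s^2(s+1)/2$ variables. The proof rests on the following identity.

**Lemma 4.2** *Let $\chi$ be a fuzzy partition and let $w\ge0$ satisfy (7). Then $\mu_i(x):=w_x\chi_i(x)/\alpha_i$ is a probability distribution on $\Omega$. Under $\mu_i$ the point $y_x$ has mean $\chi_i/\alpha_i$, and*

$$\sum_i\alpha_i\sum_x\mu_i(x)\,\|y_x-\chi_i/\alpha_i\|_M^2=D_M(\chi).$$

**Proof:** Taking $f=\chi_i$ and $h=\mathbf 1$ in (7) shows that $\mu_i$ has mass one. Equation (7) also says that

$$\sum_xw_x\langle y_x,f\rangle\,y_x=f\qquad\text{for all }f\in I_T.$$

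The choice $f=\chi_i$ gives the mean. Composing this operator identity with $M$ and taking the trace gives $\sum_xw_x\|y_x\|_M^2=\operatorname{tr}M$. Since $\sum_i\alpha_i\mu_i=w$, the sum in the lemma equals

$$\sum_xw_x\|y_x\|_M^2-\sum_i\alpha_i\|\chi_i/\alpha_i\|_M^2=\operatorname{tr}M-J(\chi).\qquad\square$$

We now approximate each mean by a small sample. This is Maurey's empirical method, used for $k$-means in [10]. Sampled candidates are combined with a linear program, for signaling problems, in [4].

**Proof of 4.1:** By Theorem 3.3 there is a fuzzy partition $\chi$ with $D_M(\chi)=D^*$. For each $i$ draw $x_1,\dots,x_r$ independently from $\mu_i$, and let $g\in\mathcal G_r$ be the mean of the corresponding points. By independence,

$$\mathbb E\,\|g-\chi_i/\alpha_i\|_M^2=\frac1r\sum_x\mu_i(x)\|y_x-\chi_i/\alpha_i\|_M^2 .$$

The minimum over $\mathcal G_r$ is at most this expectation. So by Lemma 4.2 the sum in (6) is at most $D^*/r$. This proves the first claim.

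For the second claim take $r=\lceil2/\varepsilon\rceil$, and now let $\chi:=\chi^{\mathcal G_r}$. If $\chi$ has $s$ members, it is complete and we are done.

Otherwise it has $n<s$ members, and $D_M(\chi)>0$ by (D1). Put $g_i=\chi_i/\alpha_i$ and consider (5). From (3) and $\varphi\ge0$ we get

$$J(\chi^t)\ge\sum_{i\le n}\ell_{g_i}(\chi^t_i)=(1-t)J(\chi)+t\sum_{i\le n}\ell_{g_i}(\xi_i).$$

Thus $D_M(\chi^t)\le D_M(\chi)+Ct$ with an explicitly computable rational $C>0$. Put $t_0=\min\{1,\varepsilon D_M(\chi)/(3C)\}$. One of the values $t=t_0/j$, $j=1,\dots,s+1$, gives a complete system. Its defect is at most

$$(1+\varepsilon/3)(1+\varepsilon/2)D^*\le(1+\varepsilon)D^*.\qquad\square$$

**Nearly crisp clusters.** For well separated conformations $D^*$ is small. A first solution can then be used to construct much better candidates.

**Theorem 4.3** *Let $\frac12\mathrm{Id}\preceq M\preceq\mathrm{Id}$ and $\varepsilon\in(0,1]$. A complete system with defect at most $(1+\varepsilon)D^*$ can be computed deterministically in time*

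$$L^{O(1)}\,s^{O(\min\{1,D^*\}/\varepsilon)}.$$

In particular, an additive error $(D^*)^2$ is attainable in time $L^{O(1)}$. We first show that two nearly crisp systems describe the same clusters.

**Lemma 4.4** *Let $\chi,\chi'$ be complete systems with $\Delta:=D_{\mathrm{Id}}(\chi)+D_{\mathrm{Id}}(\chi')\le\frac14$. Put*

$$U_{ij}:=\frac{\langle\chi_i,\chi_j'\rangle}{\alpha_i},\qquad V_{ij}:=\frac{\langle\chi_i,\chi'_j\rangle}{\alpha_j'}.$$

*After renumbering the $\chi_i$,*

$$\sum_{i\ne j}U_{ij}\le\Delta,\qquad\sum_{i\ne j}V_{ij}\le\Delta,\qquad\frac34\le\frac{\alpha_i'}{\alpha_i}\le\frac43 .$$

**Proof:** Both matrices are non-negative. The rows of $U$ and the columns of $V$ sum to one. From $\operatorname{tr}\big((\mathrm{Id}-\Phi)(\mathrm{Id}-\Phi')\big)\ge0$ we obtain

$$\sum_{i,j}U_{ij}V_{ij}=\operatorname{tr}(\Phi\Phi')\ge s-\Delta .$$

Hence the non-negative numbers $d_i:=\sum_jU_{ij}(1-V_{ij})$ have sum at most $\Delta$. The same holds for $d_j':=\sum_iV_{ij}(1-U_{ij})$.

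For every $i$ there is a $j$ with $V_{ij}\ge1-d_i\ge\frac34$. Different $i$ give different $j$, because the columns of $V$ sum to one. Renumber so that $j=i$. Then $\sum_{i\ne j}V_{ij}=\sum_i(1-V_{ii})\le\Delta$.

Likewise, for every $j$ there is an $i$ with $U_{ij}\ge1-d'_j\ge\frac34$. If $i\ne j$, then $V_{ij}\le\frac14$ and hence $d_i\ge\frac9{16}$, which is impossible. So $U_{jj}\ge1-d_j'$, and $\sum_{i\ne j}U_{ij}\le\Delta$.

Finally, $\alpha_i'/\alpha_i=U_{ii}/V_{ii}$, and both entries lie in $[\frac34,1]$. $\square$

**Proof of 4.3:** Compute $\chi':=\chi^{\mathcal G_1}$ and $E:=D_M(\chi')$. By Theorems 3.3 and 4.1, $D^*\le E\le2D^*$.

If $E>\frac1{16}$, then $D^*>\frac1{32}$ and Theorem 4.1 gives the claim. If $E=0$, then $\chi'$ is optimal, and it is complete by (D1). So let $0<E\le\frac1{16}$.

Let $\chi$ be an optimal partition as in Theorem 3.3. By (D2), both $\chi$ and $\chi'$ have crispness defect at most $2E\le\frac18$. By (D1) both are complete. Thus Lemma 4.4 applies with $\Delta\le4E$.

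Let $\eta_1,\dots,\eta_s$ be the basis of $I_T$ with $\langle\eta_i,\chi_j'\rangle=\delta_{ij}$. Define

$$z_{ij}:=10E\,\frac{\alpha_j'}{\alpha_i'+\alpha_j'}\,(\eta_j-\eta_i),\qquad
\mathcal G:=\Big\{\eta_i+\frac1r\sum_{l=1}^rz_{ij_l}:\ 1\le i,j_1,\dots,j_r\le s\Big\}.$$

These at most $s^{r+1}$ candidates are computed from $\chi'$ alone. Note that $z_{ii}=0$.

The operator $\mathrm{Id}-\Phi'$ is positive semidefinite with trace at most $\frac18$, so $\Phi'\succeq\frac78\mathrm{Id}$. For $f=\sum_jc_j\eta_j$ this gives

$$\|f\|_M^2\le\|f\|^2\le\frac87\langle f,\Phi'f\rangle=\frac87\sum_j\frac{c_j^2}{\alpha_j'}.$$

Consequently, for $i\ne j$,

$$\alpha_i\|z_{ij}\|_M^2\le\frac43\cdot\frac87\cdot100E^2\,\frac{\alpha_j'}{\alpha_i'+\alpha_j'}\le160E^2.\tag{8}$$

Next, expand the optimal densities in the basis $\eta$:

$$\frac{\chi_i}{\alpha_i}=\sum_jU_{ij}\eta_j=\eta_i+\sum_{j\ne i}p_{ij}z_{ij},\qquad p_{ij}:=\frac1{10E}\Big(U_{ij}+\frac{\alpha_i'}{\alpha_i}V_{ij}\Big).$$

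By Lemma 4.4, the sum of the $p_{ij}$ over all pairs $i\ne j$ is at most $\frac73\Delta/(10E)<1$. Put $p_{ii}:=1-\sum_{j\ne i}p_{ij}$.

For each $i$ draw $j_1,\dots,j_r$ independently with probabilities $p_{ij}$. The resulting candidate has mean $\chi_i/\alpha_i$. By (8) the sum in (6) is therefore at most

$$\frac1r\sum_{i\ne j}p_{ij}\,\alpha_i\|z_{ij}\|_M^2\le\frac{160E^2}r .$$

Choose $r=\lceil320E/\varepsilon\rceil\le1+640D^*/\varepsilon$. Then

$$D_M(\chi^{\mathcal G})\le D^*+\varepsilon E/2\le(1+\varepsilon)D^*\le\tfrac18 .$$

By (D1) and (D2) the system $\chi^{\mathcal G}$ is complete. Since $s\le L$, the running time is as claimed. $\square$

## 5 Lower bounds

The dependence on $\varepsilon$ cannot be improved substantially, even for chains that pass the usual tests for a good clustering.

**Definition 5.1 (Separated chain)** *An irreducible reversible matrix $T$ is $\delta$-separated if it has the following properties.*

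- *Its Perron cluster consists of $1$ and the $(s-1)$-fold eigenvalue $1-2\delta$. All other eigenvalues lie in $[-\delta,0]$.*
- *Some $s$ states span an inner simplex whose barycentric coordinates are at least $-2\delta/s$ on $\Omega$. So its indicator in the sense of [17] satisfies $|\theta|\le2\delta/s$.*
- *Its optimal crispness defect is at most $2\delta$.*

The *Gap Exponential Time Hypothesis* (Gap-ETH) [7, 13] asserts that there are constants $\gamma_0,\rho>0$ with the following property. No algorithm running in time $O(2^{\rho\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\gamma_0\nu$ clauses. All algorithms in this section are deterministic.

**Theorem 5.2** *The following statements hold for crispness and for metastability, and for every fixed rational $\delta\in(0,\frac1{10}]$.*

*(i) For $\delta$-separated chains it is NP-hard to decide whether $D^*$ is at most a given number. Unless P = NP, no algorithm finds a complete system with defect at most $(1+\varepsilon)D^*$ for these chains in time polynomial in $L$ and $1/\varepsilon$.*

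*(ii) Assume Gap-ETH. There is a constant $c>0$, independent of $\delta$, such that for every fixed rational $\varepsilon\in(0,c\delta]$ no algorithm finds such a system for all $\delta$-separated chains in time $O(L^{c\delta/\varepsilon})$.*

On these chains Theorem 4.3 needs time $L^{O(1+\delta/\varepsilon)}$. So under Gap-ETH its exponent is optimal up to a constant factor. Taking $\delta=\frac1{10}$ shows the same for Theorem 4.1.

**Lemma 5.3** *Let $H$ be a non-empty graph, $k\ge2$ an integer, and $\gamma\in(0,1]$ rational. In time polynomial in $k$ and the length of the data, one can construct a $\delta$-separated chain and a number $D_0>0$ such that the optimal crispness defect satisfies:*

- *$D^*\le D_0$ if $H$ has an independent set of $k$ vertices;*
- *$D^*>\big(1+\frac{\delta\gamma}{10k}\big)D_0$ if every independent set has at most $(1-\gamma)k$ vertices.*

**Proof:** Adding vertices that are adjacent to all other vertices does not change the independence number. So we may assume that $H$ has vertices $1,\dots,n$ with $n\ge\max\{7,2k\}$, none of them isolated. Put

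$$s=n+1,\qquad\lambda=1-2\delta,\qquad\beta=\frac{\delta^2\gamma}k,\qquad\omega=\frac\beta{100s}.$$

**Step 1: States.** We specify the states by the values $p(x)=(p_0(x),\dots,p_n(x))$ of functions with $\sum_jp_j=\mathbf 1$. There are *core states* $0,\dots,n$ with $p_j(i)=\delta_{ij}$. There are also *intermediate states*: one state $x_*$, and one state $x_{uv}$ for each edge $uv$. With $\delta'=\delta(1-1/k)$ their values are

$$p(x_*)=\frac{(-\delta,1,\dots,1)}{n-\delta},\qquad p(x_{uv})=\frac{(-\delta',b_1,\dots,b_n)}{n-2-\delta'},$$

where $b_u=b_v=0$ and all other $b_j$ equal 1. In Steps 1 and 2 the letter $x$ always denotes an intermediate state. Since $n-3\ge s/2$, we have $|p_j(x)|\le2/s$ and $p_0(x)\ge-2\delta/s$.

Give the intermediate states equal weights $\pi_x$ with sum $\omega$, and put

$$\pi_j:=\frac1s-\sum_x\pi_xp_j(x).$$

Then $\pi$ is a probability distribution, $|\pi_j-1/s|\le2\omega/s$, and $\langle p_j,\mathbf 1\rangle=1/s$.

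Let $I_T:=\operatorname{span}\{p_0,\dots,p_n\}$, and write $|\cdot|$ for the Euclidean norm of a coefficient vector. For $f=\sum_jc_jp_j$ we have $f(x)^2\le4|c|^2/s$. Hence

$$(1-2\omega)\frac{|c|^2}s\le\|f\|^2\le(1+6\omega)\frac{|c|^2}s,\qquad\sum_x\pi_xf(x)^2\le5\omega\|f\|^2.\tag{9}$$

**Step 2: Transition matrix.** The functions $q_j:=\lambda p_j+2\delta/s$ are non-negative. Define a matrix $F$ that vanishes between intermediate states and satisfies

$$F_{xj}=F_{jx}=\pi_xq_j(x),\qquad F_{ij}=\pi_iq_j(i)-\sum_x\pi_xq_i(x)p_j(x).$$

Inserting the definitions of $q$ and $\pi_j$ gives

$$F_{ij}=\lambda\Big(\pi_i\delta_{ij}-\sum_x\pi_xp_i(x)p_j(x)\Big)+\frac{2\delta}s\Big(\pi_i+\pi_j-\frac1s\Big)\ge\frac{2\delta(1-4\omega)-4\omega}{s^2}>0 .$$

So $F$ is symmetric and non-negative. Let $T:=\operatorname{diag}(\pi)^{-1}F$. By construction $Tp_j=q_j$, and summing over $j$ gives $T\mathbf 1=\mathbf 1$. Thus $T$ is stochastic, reversible and irreducible, and

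$$Tf=\lambda f+(1-\lambda)\langle f,\mathbf 1\rangle\mathbf 1\qquad\text{for }f\in I_T.\tag{10}$$

To locate the other eigenvalues, let $h\perp I_T$. Let $f\in I_T$ agree with $h$ on the core states. Then $h'=h-f$ is supported on the intermediate states, and so

$$0=\langle h',Th'\rangle=\langle h,Th\rangle+\langle f,Tf\rangle .$$

By (9), $\|f\|^2=-\langle f,h'\rangle\le\sqrt{5\omega}\,\|f\|\,\|h'\|$. Since $\|h'\|^2=\|h\|^2+\|f\|^2$, this yields $\|f\|^2\le10\omega\|h\|^2\le\delta\|h\|^2$. Together with $0\le\langle f,Tf\rangle\le\|f\|^2$ we obtain

$$-\delta\|h\|^2\le\langle h,Th\rangle\le0.$$

This proves the first property of Definition 5.1. The core states give the second.

**Step 3: The defect.** A function $\sum_jc_jp_j$ lies in $K$ exactly if

$$c\ge0,\qquad\sum_{j\ge1}c_j\ge\delta c_0,\qquad\sum_{j\ge1}c_j-c_u-c_v\ge\delta'c_0\quad\text{for all edges }uv.$$

If $c_0>0$, write $c=c_0(1,\delta a)$ with $a\in\mathbb R^n$. The conditions become

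$$a\ge0,\qquad\sigma:=\sum_ja_j\ge1,\qquad a_u+a_v\le\frac1k+\sigma-1\quad\text{for all edges }uv.\tag{11}$$

For $c\ge0$, $c\ne0$, put

$$\Psi(c):=\sum_jc_j-\frac{|c|^2}{\sum_jc_j}\ge0.$$

Let a fuzzy partition $\chi$ have coefficient vectors $c^l$. They add up to $(1,\dots,1)$, so $\sum_l\big(|c^l|^2/\sum_jc^l_j\big)\le s$. Hence (9) implies

$$\Big|D_{\mathrm{Id}}(\chi)-\sum_l\Psi(c^l)\Big|\le6\omega s=0.06\,\beta.\tag{12}$$

Define

$$R(a):=\Psi(1,\delta a)=1+\delta\sigma-\frac{1+\delta^2|a|^2}{1+\delta\sigma},\qquad R_0:=1+\delta-\frac{1+\delta^2/k}{1+\delta},$$

and put $D_0:=R_0+0.06\beta$. The function $\Psi$ is homogeneous and non-negative, and $\sum_lc^l_0=1$. So (12) gives

$$D^*\ge\inf\{R(a):a\text{ satisfies (11)}\}-0.06\beta.\tag{13}$$

Conversely, let $a$ satisfy (11) with $\sigma=1$. Then

$$\chi_0=p_0+\delta\sum_{j\ge1}a_jp_j,\qquad\chi_j=(1-\delta a_j)p_j\quad(j\ge1)$$

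is a complete system. By (12) its defect is at most

$$R(a)+0.06\beta\le2\delta-\frac{\delta^2}{1+\delta}+0.06\beta\le2\delta .$$

The choice $a_j=1/n$ is allowed because $n\ge2k$. This proves the third property of Definition 5.1. The same estimate shows $D_0\le2\delta$.

If $H$ has an independent set of size $k$, take $a_j=1/k$ on this set and $a_j=0$ elsewhere. Then $R(a)=R_0$, and so $D^*\le D_0$.

**Step 4: No large independent set.** Assume that every independent set has at most $(1-\gamma)k$ vertices. We show that $R(a)\ge R_0+\beta/3$ whenever $a$ satisfies (11).

If $\sigma\ge2$, then $|a|^2\le\sigma^2$ gives

$$R(a)\ge\frac{2\delta\sigma}{1+\delta\sigma}\ge\frac{4\delta}{1+2\delta}\ge3\delta\ge R_0+\frac\beta3 .$$

Now let $\sigma=1+t$ with $0\le t\le1$, and put $b=\frac1k+t$. Every $a_j$ is at most $b$, since no vertex is isolated. By (11) the vertices with $a_j>b/2$ form an independent set. Let $A$ be the sum of their $a_j$. Then $A\le(1-\gamma)kb$ and $A\le2$, so

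$$bA=\frac Ak+tA\le\frac{1-\gamma}k+3t,\qquad b\sigma\le\frac1k+3t .$$

It follows that

$$|a|^2\le bA+\frac b2(\sigma-A)=\frac{bA+b\sigma}2\le\frac1k-\frac\gamma{2k}+3t .$$

Using $1+\delta\sigma\ge1+\delta$ in the denominator of $R(a)$, and then $\delta\le\frac1{10}$, we get

$$R(a)-R_0\ge\delta t+\frac{\delta^2}{1+\delta}\Big(\frac\gamma{2k}-3t\Big)\ge\frac\beta3 .$$

Finally, (13) and $D_0\le2\delta$ yield

$$D^*\ge D_0+\frac\beta3-0.12\beta>D_0+\frac\beta5\ge\Big(1+\frac{\delta\gamma}{10k}\Big)D_0.\qquad\square$$

**Proof of 5.2:** By (10), the metastability defect of every fuzzy partition is $\lambda$ times its crispness defect. So it suffices to treat crispness. If $\varepsilon\le\delta\gamma/(10k)$, we can distinguish the two cases of Lemma 5.3 by comparing the defect of a $(1+\varepsilon)$-approximate solution with $(1+\varepsilon)D_0$.

(i). Take $\gamma=1/k$. Then $D^*\le D_0$ holds exactly if $H$ has an independent set of size $k$, which is NP-hard to decide. The accuracy $\varepsilon=\delta/(10k^2)$ suffices for this decision.

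(ii). We may assume that $\gamma_0\le1$ is rational. Put $\gamma=\gamma_0/2$, and let $c\le\gamma/20$. Put $k=\lfloor\delta\gamma/(10\varepsilon)\rfloor$. Then

$$k\ge2,\qquad\varepsilon\le\frac{\delta\gamma}{10k},\qquad k\ge\frac{\delta\gamma}{20\varepsilon}\ge\frac\gamma{20c}.$$

We use the standard graph of partial assignments [8, 3]. Split the $\nu\ge k$ clauses of a formula into $k$ blocks, each with at most $\lceil\nu/k\rceil\le2\nu/k$ clauses. A vertex of $H$ is a block together with an assignment of its variables that satisfies all its clauses. Two vertices are adjacent if their assignments contradict each other. If $H$ is empty, the formula is unsatisfiable, so we may assume that it is not.

A satisfying assignment gives an independent set of size $k$. Conversely, an independent set contains at most one vertex from each block. If it has more than $(1-\gamma)k$ vertices, it yields an assignment that violates fewer than $2\gamma\nu=\gamma_0\nu$ clauses. So the two cases of Gap-ETH lead to the two cases of Lemma 5.3.

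For fixed $\delta$ and $\varepsilon$, the graph has $O(8^{\nu/k})$ vertices. Hence both $L$ and the time for the construction are $2^{O(\nu/k)}$. We have $1/k\le20c/\gamma$ and $c\delta/\varepsilon\le20ck/\gamma$. An algorithm running in time $O(L^{c\delta/\varepsilon})$ would therefore distinguish the two kinds of formulas in time $2^{O(c\nu/\gamma)}$, with an absolute constant in the exponent. For small $c$ this contradicts Gap-ETH. $\square$

## 6 Examples

Both examples use crispness and the uniform distribution $\pi$. Put $Q:=\{g\in K:\langle g,\mathbf 1\rangle=1\}$. For every fuzzy partition, $J(\chi)=\sum_i\alpha_i\|g_i\|^2$ is a weighted mean of the squared norms of the points $g_i=\chi_i/\alpha_i\in Q$.

**Example 6.1 (A bad local optimum)** Let $0<t<\frac13$. Let $\Omega$ consist of the six permutations of $(1-t,t,0)$, and let $I_T$ be spanned by the coordinate functions $p_1,p_2,p_3$. The convex hull is a triangle with its corners cut off. Both $p=(p_1,p_2,p_3)$ and

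$$\psi_i=\frac{1-t-p_i}{2-3t},\qquad i=1,2,3,$$

are complete systems of indecomposable functions.

Put $u_i=3p_i-1$ and $v=\|u_i\|^2=2-6t(1-t)$. Then $\langle u_i,u_j\rangle=-v/2$ for $i\ne j$. The hexagon $Q$ has the vertices

$$3p_i=1+u_i,\qquad3\psi_i=1-\frac{u_i}{2-3t}.$$

The first three have the largest norm. So $p$ is optimal, and $D^*=6t(1-t)$.

The neighbours of $3\psi_i$ in $Q$ are the $3p_j$ with $j\ne i$, and

$$\langle3\psi_i,\,3p_j-3\psi_i\rangle=-\frac{3tv}{2(2-3t)^2}<0 .$$

Hence $3\psi_i$ is a strict local maximum of the norm on $Q$, and $\psi$ is a strict local maximum of $J$. Its defect is $2-v/(2-3t)^2$. As $t\to0$ this tends to $\frac32$, whereas $D^*\to0$. A local optimum can therefore miss the optimal defect by an arbitrarily large factor.

**Example 6.2 (Fewer than $s$ clusters)** Let $\Omega=\{\pm1\}^2$ and $I_T=\operatorname{span}\{\mathbf 1,x_1,x_2\}$. The square $Q$ has the vertices $1\pm x_1$ and $1\pm x_2$. On $Q$ we have $\|g\|^2\le2$, with equality only at the vertices. So $J^*=2$, attained by the two functions $(1\pm x_1)/2$.

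No positive combination of exactly three distinct vertices is constant. Hence no complete system attains $J^*$. This is why Theorem 3.3 allows fewer than $s$ functions, and why Theorem 4.1 needs the perturbation (5).

## 7 Conclusion

For finite state spaces and rational data, the outer simplex problem behaves as follows.

- For every sublinear objective the restriction to $s$ clusters costs nothing. The problem has an exact convex form, and the indecomposable membership functions of [17] attain its optimum.
- The scaling objective is maximized exactly in polynomial time, over systems of at most $s$ functions.
- The crispness defect has a polynomial approximation scheme for any number of clusters. So has the metastability defect of a reversible chain with positive Perron eigenvalues. No initial guess and no spectral gap are needed.
- Exact minimization of these two defects is NP-hard, even with a wide spectral gap and a small indicator. Under Gap-ETH the exponents in our running times are optimal up to a constant factor.
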